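\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\gap}{\bar f}
\newcommand{\eps}{\varepsilon}

\title{When Rates Are Accelerated:\\ Objectives of Contact Type and Their\\ Randomized First-Order Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contact Hamiltonian decays at a prescribed rate for every objective $f$, but this says nothing about $f$ until the two are compared. We give a geometric condition, unrelated to convexity, that supplies a global comparison, and we determine the complexity of optimizing under it. The condition asks for a $\Lambda$-Lipschitz vector field $Y$ on each sublevel set $\{f-f^\star\le E\}$, up to twice the initial gap, with $Y\cdot\nabla f\ge f-f^\star$ and $\|Y\|^2\le 2E/\mu$. It is a quantitative form of the requirement that the energy surfaces be of contact type. Let $\nabla f$ be $L$-Lipschitz and $\kappa=L/\mu$. For $\Lambda$ between an absolute constant and $\kappa$, and in unrestricted dimension, we prove that $\Theta(\sqrt{\kappa\Lambda}\,\log(1/\eps))$ first-order queries are necessary and sufficient for a randomized algorithm to reach a small expected relative error $\eps$. This law joins Nesterov's $\sqrt\kappa$ for strongly convex functions to the bound $\kappa$ for Polyak--\L{}ojasiewicz functions. The optimal method is a restarted momentum scheme that uses $L,\mu,\Lambda$ and never uses $Y$. As a consequence, accelerated rates survive an unknown nonlinear change of variables, provided that on the initial sublevel set the map is bounded and Lipschitz and its Jacobian has a bounded Lipschitz right inverse. We also show that state-dependent contact damping targets a ratio of two functions, and we obtain an accelerated rate for smooth fractional programs with positive strongly convex numerator and concave denominator.
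\end{abstract}

\section{Introduction}

Momentum lowers the cost of smooth strongly convex minimization from $\kappa\log(1/\eps)$ to $\sqrt\kappa\log(1/\eps)$ gradient evaluations~\cite{nesterov}. The first bound needs only the Polyak--\L{}ojasiewicz (PL) inequality~\cite{polyak}. The second needs more, because no first-order method accelerates on all PL functions~\cite{yfl}. The geometric approach to optimization tries to locate the missing ingredient in the structure of dissipative mechanics~\cite{fjv,mj,bravetti}.

Kevrekidis~\cite{kev} splits that task in two. The contact identity $\dot H=-H\partial_sH$ fixes the decay of a Hamiltonian $H$ whatever the objective, and a separate comparison hypothesis converts it into decay of the objective. That hypothesis is verified in~\cite{kev} for quadratics, and other objectives are treated through strong convexity. This leaves a mismatch. The contact identity is unaffected by a change of coordinates, whereas almost any nonlinear change destroys convexity. If accelerated rates are geometric, they should follow from a property that survives such changes.

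We identify such a property and measure exactly what it is worth. Up to constants, the PL inequality says that at each point some vector $Y$ satisfies
\[
 Y\cdot\nabla f\ge f-f^\star,\qquad \mu\|Y\|^2\le 2(f-f^\star).
\]
\emph{The amount of acceleration available is set by the Lipschitz constant $\Lambda$ with which these vectors can be chosen, and the optimal complexity is $\sqrt{\kappa\Lambda}\,\log(1/\eps)$.} Strong convexity gives $Y=x-x^\star$ and $\Lambda=1$. The PL inequality alone gives $\Lambda=O(\kappa)$. In between, $Y$ may bend to follow a curved valley, and the algorithm does not need to know how.

\subsection{Related Work}

Global acceleration without convexity is known for quasar-convex functions~\cite{hss,ww}, where $Y$ is a multiple of $x-x^\star$, and under related conditions that involve the nearest minimizer~\cite{gw}. These conditions refer to straight segments. For weakly convex functions one can accelerate the subproblems of a proximal method~\cite{cdhs-upper}, at a cost governed by the most negative curvature. Under the PL inequality, acceleration holds locally for $C^2$ functions~\cite{fy}. The inequality $Y\cdot\nabla f\ge f-f^\star$ with no regularity of $Y$ is a form of invexity~\cite{hanson}. For convex functions composed with an unknown map, Fatkhullin, He and Hu~\cite{fhh} prove unaccelerated global rates. We are not aware of an earlier accelerated bound for a general Lipschitz field $Y$, or of a lower bound in terms of its Lipschitz constant.

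Preserving the geometric structure does not by itself preserve acceleration. Heavy ball with fixed parameters fails to accelerate on smooth strongly convex functions~\cite{gtd}. There are related lower bounds for predetermined schedules~\cite{mz}, and positive results under bounds on higher derivatives~\cite{orvieto}. Our method therefore adds a gradient correction to the exact sub-flows of~\cite{kev}.

Several tools are borrowed. Exponential waiting times and the gradient correction come from the continuized method of Even et al.~\cite{even}, which was applied to quasar-convex functions in~\cite{ww}. Momentum resets are used in~\cite{ll,fw}, and a bisection along the momentum in~\cite{hss}. Virial identities with a nonlinear multiplier are familiar in mechanics; see for example~\cite{yafaev}. Our hard instance combines a chain of the kind used in~\cite{cdhs-lower} with geometric weights as in~\cite{yfl} and a random rotation as in~\cite{ws}.

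\subsection{Contributions and Structure}

Section~\ref{sec:setup} defines the class and the algorithm, Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:instances} verifies the hypothesis for several families. Longer proofs are in the appendices. The contributions are the following.
\begin{itemize}
\item \textbf{A global comparison.} For objectives of contact type and damping $\gamma\le\sqrt{\mu\Lambda}$, a power of the contact Hamiltonian bounds the objective gap for all time (Theorem~\ref{thm:flow}).
\item \textbf{Matching complexity bounds.} For $\Lambda\le\kappa$, a momentum method with step $L^{-1/2}$ needs $O(\sqrt{\kappa\Lambda}\log(1/\eps))$ queries (Theorem~\ref{thm:upper}). If $\Lambda$ exceeds an absolute constant, no randomized method does better in high dimension (Theorem~\ref{thm:lower}). Both theorems have a sublinear counterpart.
\item \textbf{Verified families.} The hypothesis covers regular reparametrizations of convex functions, all smooth PL functions, and analytic functions with a compact sublevel set free of spurious critical points. The same method solves the fractional programs that underlie state-dependent damping, when their Dinkelbach potentials are of contact type (Theorem~\ref{thm:ratio}).
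\end{itemize}

\section{Objectives of Contact Type}\label{sec:setup}

\subsection{Contact dynamics}

\begin{assumption}[Regularity]\label{ass:reg}
The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient, and $f^\star=\inf f$ is finite.
\end{assumption}

Write $\gap=f-f^\star$ and $U_E=\{\gap\le E\}$. The contact Hamiltonian $H=\frac12\|p\|^2+\gap(x)+\gamma s$ generates
\begin{equation}\label{eq:flow}
 \dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p,\qquad \dot s=\|p\|^2-H .
\end{equation}
Along this flow $H(t)=e^{-\gamma t}H(0)$. The mechanical energy $\mcE=\frac12\|p\|^2+\gap(x)$ satisfies only $\dot\mcE=-\gamma\|p\|^2$. To compare the two, we must show that the kinetic energy cannot remain a small part of $\mcE$ for long.

\subsection{The geometric condition}

\begin{defn}[Contact type]
Let $\rho>0$ and $\Lambda\ge1$. The objective has \emph{contact type $(\rho,\Lambda)$ at level $E$} if there is a field $Y:U_E\to\R^n$ such that, for all $x,x'\in U_E$,
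\begin{equation}\label{eq:type}
 \boxed{\,Y(x)\cdot\nabla f(x)\ge\gap(x),\qquad \|Y(x)\|\le\rho,\qquad \|Y(x)-Y(x')\|\le\Lambda\|x-x'\|.\,}
\end{equation}
\end{defn}

To explain the name, suppose that $Y$ is smooth with $\|DY\|\le\Lambda$. The one-form $(\Lambda+\frac12)\,p^Tdx-d(Y\cdot p)$ is a primitive of a multiple of the symplectic form. Its value on the undamped vector field is
\[
 (\Lambda+\tfrac12)\|p\|^2-p^TDY\,p+Y\cdot\nabla f\ \ge\ \mcE .
\]
It is therefore a contact form on each regular energy surface with $0<\mcE\le E$. These surfaces are of contact type in the sense of Weinstein~\cite{weinstein}.

\begin{assumption}[Contact type with quadratic scaling]\label{ass:type}
For the initial point $x_0$, the objective has contact type $(\sqrt{2E/\mu},\Lambda)$ at every level $0<E\le2\gap(x_0)$.
\end{assumption}

We write $\mcC(L,\mu,\Lambda)$ for the set of pairs $(f,x_0)$, in any dimension, that satisfy both assumptions, and we put $\kappa=L/\mu$. If $f$ is $\mu$-strongly convex, then $Y=x-x^\star$ gives $\Lambda=1$. Taking $E=\gap(x)$ in~\eqref{eq:type} shows that every member of the class satisfies the PL inequality $\|\nabla f\|^2\ge\mu\gap/2$ on $U_{2\gap(x_0)}$.

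\subsection{The algorithm}

A \emph{query} returns $f$ and $\nabla f$ at one point. The method repeats the following procedure, each time starting from the previous output.

\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{%
\textbf{A run of length $N$ from $x_0$.} Set $h=L^{-1/2}$ and $p_0=0$. For $k=0,\dots,N-1$, draw an independent exponential variable $\theta_k$ of mean one and set
\begin{equation}\label{eq:run}
 y_k=x_k+\theta_khp_k,\qquad p_{k+1}=p_k-h\nabla f(y_k),\qquad x_{k+1}=y_k-h^2\nabla f(y_k).
\end{equation}
Output a point $x^+$ of least objective value among $x_0,\dots,x_N$.}}
\medskip

A run costs $O(N)$ queries and never increases $f$. The first two updates are the kinetic and potential sub-flows of~\cite{kev}, projected to $(x,p)$. Resetting the momentum is the long-time limit of the damping sub-flow. The third update is a gradient correction and is not a contact map.

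\section{Certificate Theory Without Convexity}\label{sec:theory}

\subsection{From Hamiltonian decay to objective decay}

\begin{theorem}[Global comparison]\label{thm:flow}
Let $(f,x_0)\in\mcC(L,\mu,\Lambda)$ with $\gap(x_0)>0$, and let $0<\gamma\le\sqrt{\mu\Lambda}$. The solution of~\eqref{eq:flow} issued from $(x_0,0,0)$ satisfies
\[
 \frac{\gap(x(t))}{\gap(x_0)}\le 2\left(\frac{H(t)}{H(0)}\right)^{1/(34\Lambda)}\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
Consider a time interval of length $T$ on which $\mcE$ starts at $E>0$ and stays at least $E/2$. The trajectory remains in $U_E$. With the field $Y$ of that level and $\rho=\sqrt{2E/\mu}$, we have almost everywhere
\[
 \frac{d}{dt}\bigl(Y(x)\cdot p\bigr)\le(\Lambda+\tfrac12)\|p\|^2-\mcE+\gamma\rho\|p\| .
\]
On the interval, $|Y\cdot p|\le\rho\sqrt{2E}$ and $\int\|p\|^2\le E/(2\gamma)$. Integrate, apply Cauchy--Schwarz, and divide by $E/2$ to obtain
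\[
 T\le\frac{\Lambda+1/2}{\gamma}+2\sqrt{\frac{\gamma T}{\mu}}+\frac8{\sqrt\mu}.
\]
Hence $T\le(2\Lambda+1)/\gamma+4\gamma/\mu+16/\sqrt\mu\le23\Lambda/\gamma$. So $\mcE$ halves within every interval of length $23\Lambda/\gamma$. The claim follows from $\gap\le\mcE$ and $(\log2)/23>1/34$.
\end{proof}

At $\gamma=\sqrt{\mu\Lambda}$ the decay rate has order $\sqrt{\mu/\Lambda}$. A discretization with step $L^{-1/2}$ should then need about $\sqrt{\kappa\Lambda}$ steps to halve the gap. Backward error analysis cannot justify this, because the step is not small and $f$ has no higher derivatives. We transfer the argument directly instead.

\subsection{The transfer theorem}

Put $\mcE_k=\frac12\|p_k\|^2+\gap(x_k)$ and $\phi_k(\theta)=f(x_k+\theta hp_k)-f(x_k)$.

\begin{lemma}[Discrete energy and virial inequalities]\label{lem:discrete}
Under Assumption~\ref{ass:reg}, and for any numbers $\theta_k\ge0$, the iterates~\eqref{eq:run} satisfy
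\begin{equation}\label{eq:energy}
 \mcE_{k+1}\le\mcE_k+\phi_k(\theta_k)-\phi_k'(\theta_k).
\end{equation}
For exponential $\theta_k$, the sequence $\mcE_k$ is a supermartingale. If $Y$ satisfies~\eqref{eq:type} and all $y_k$ lie in $U_E$, then
\begin{equation}\label{eq:virial}
 h\sum_{k=0}^{N-1}\gap(y_k)\le\Lambda\sum_{k=1}^{N-1}\|p_k\|\,\|y_k-y_{k-1}\|+\rho\|p_N\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $g_k=\nabla f(y_k)$. Since $Lh^2=1$, smoothness gives
\begin{equation}\label{eq:descent}
 \tfrac12h^2\|g_k\|^2\le f(y_k)-f(x_{k+1})\le\tfrac32h^2\|g_k\|^2 .
\end{equation}
Also $\frac12\|p_{k+1}\|^2=\frac12\|p_k\|^2-\phi_k'(\theta_k)+\frac12h^2\|g_k\|^2$. Together these give~\eqref{eq:energy}. The iterates grow at most polynomially in the $\theta_k$, so all terms are integrable. Moreover,
\[
 \int_0^\infty e^{-\theta}(\phi_k-\phi_k')\,d\theta=-\bigl[e^{-\theta}\phi_k\bigr]_0^\infty=0,
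\]
which proves the supermartingale property. Finally, $hg_k=p_k-p_{k+1}$ and $p_0=0$, so summation by parts gives
\[
 h\sum_{k=0}^{N-1}Y(y_k)\cdot g_k=\sum_{k=1}^{N-1}\bigl(Y(y_k)-Y(y_{k-1})\bigr)\cdot p_k-Y(y_{N-1})\cdot p_N .
\]
Applying~\eqref{eq:type} yields~\eqref{eq:virial}.
\end{proof}

Inequality~\eqref{eq:virial} holds for every admissible field at once, which is why the algorithm does not need one. It forces the momentum to grow, and by~\eqref{eq:energy} that growth is paid for on average by a fall in the objective.

\begin{prop}[Progress in one run]\label{prop:run}
Let Assumption~\ref{ass:reg} hold, let $F=\gap(x_0)>0$, and let $f$ have contact type $(\rho,\Lambda)$ at level $2F$. A run of length $N$ satisfies
\[
 \Ex\,\gap(x^+)\le F-\frac1{160}\min\Bigl\{\frac F\Lambda,\ \frac{N^2F^2}{L\rho^2}\Bigr\}.
\]
\end{prop}

\begin{theorem}[Accelerated transfer]\label{thm:upper}
\leavevmode
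\begin{enumerate}
\item[\textup{(i)}] \textbf{Linear rate.} Let $(f,x_0)\in\mcC(L,\mu,\Lambda)$. After $J$ runs of length $N=\lceil2\sqrt{\kappa/\Lambda}\,\rceil$, the expected gap is at most $(1-\frac1{160\Lambda})^J\gap(x_0)$. For $\eps\le\frac12$, expected gap $\eps\gap(x_0)$ is therefore reached in
\[
 O\bigl((\sqrt{\kappa\Lambda}+\Lambda)\log(1/\eps)\bigr)\quad\text{queries.}
\]
\item[\textup{(ii)}] \textbf{Sublinear rate.} Let Assumption~\ref{ass:reg} hold and let $f$ have contact type $(\rho,\Lambda)$ at level $2\gap(x_0)$. For $\eps\le L\rho^2/\Lambda$, a schedule depending only on $L,\rho,\Lambda,\eps$ reaches expected gap $\eps$ in $O(\sqrt{\Lambda L\rho^2/\eps})$ queries.
\item[\textup{(iii)}] \textbf{Deterministic variant.} If $f^\star$ is known, a deterministic method attains the query bound in \textup{(i)} with an extra factor $O(\log(8N))$.
\end{enumerate}
All implied constants are absolute.
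\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}, which also proves Proposition~\ref{prop:run}.
\end{proof}

\subsection{Optimality}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
There are absolute constants $\Lambda_0,c>0$ such that the following hold for every randomized first-order algorithm with a fixed query budget that works in all dimensions.
\begin{enumerate}
\item[\textup{(i)}] Let $\Lambda_0\le\Lambda\le\kappa$ and $\eps\le1/256$. If the algorithm reaches expected gap $\eps\gap(x_0)$ on all of $\mcC(L,\mu,\Lambda)$, its budget is at least $c\sqrt{\kappa\Lambda}\,\log(1/\eps)$.
\item[\textup{(ii)}] Let $\Lambda_0\le\Lambda\le L\rho^2/(1024\eps)$. If the algorithm reaches expected gap $\eps$ on every pair covered by Theorem~\ref{thm:upper}\textup{(ii)}, its budget is at least $c\sqrt{\Lambda L\rho^2/\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}. The hard objective is an elastic chain in which a front of width $\sqrt{\kappa/\Lambda}$ separates solved from unsolved coordinates. A query advances the front by at most one site, and halving the gap requires moving it by about $\Lambda$ times its width.
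\end{proof}

\section{Verified Instances}\label{sec:instances}

\subsection{Hidden convexity}

\begin{prop}[Changes of variables]\label{prop:hidden}
Let $f=g\circ\Theta$ satisfy Assumption~\ref{ass:reg}, where $\Theta:\R^n\to\R^m$ is $C^1$ and $g$ is convex and differentiable, with $\min g=g(z^\star)=f^\star$. Suppose that on $U_{2\gap(x_0)}$ the map $\Theta$ is $a$-Lipschitz, $\|\Theta-z^\star\|\le R$, and $D\Theta$ has an $M$-Lipschitz right inverse $B$ with $\|B\|\le b$. Put $\Lambda=1+ab+MR$. Then $f$ has contact type $(bR,\Lambda)$ at level $2\gap(x_0)$. If $g$ is $\mu_g$-strongly convex, then $(f,x_0)\in\mcC(L,\mu_g/b^2,\Lambda)$.
\end{prop}

\begin{proof}
Take $Y=B\,(\Theta-z^\star)$. Then $Y\cdot\nabla f=(\Theta-z^\star)\cdot\nabla g(\Theta)\ge\gap$, and $Y$ is $(ab+MR)$-Lipschitz with $\|Y\|\le bR$. Under strong convexity, $\|\Theta-z^\star\|^2\le2E/\mu_g$ on $U_E$.
\end{proof}

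For fixed $a,b,M,R$, Theorem~\ref{thm:upper} thus gives the rates $\sqrt{L/\eps}$ and $\sqrt{L/\mu_g}\log(1/\eps)$ of convex optimization, with no access to $g$ or $\Theta$ separately.

\begin{exmp}[A curved valley]
Let $f=(1-x_1)^2+A(x_2-x_1^2)^2$ with $A>4$, and start from a point where $f=2$. The field $Y=\frac12(x_1-1,\ x_2+x_1^2-2x_1)$ satisfies $Y\cdot\nabla f=f$. It verifies Assumption~\ref{ass:type} with $\mu$ and $\Lambda$ independent of $A$. Capping $f$ above the level $6$, as in Appendix~\ref{app:lower}, gives $L=O(A)$, so the complexity is $O(\sqrt A\log(1/\eps))$. At the point $(0,A^{-1/2})$, where $f=2$,
\[
 (x-x^\star)\cdot\nabla f=4-2\sqrt A<0,\qquad \partial_1^2f=2-4\sqrt A .
\]
So $f$ is not quasar-convex on the initial sublevel set, and the bound through weak convexity given next is no better than $A^{3/4}$.
\end{exmp}

\subsection{Polyak--\L{}ojasiewicz and analytic objectives}

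\begin{prop}[PL functions]\label{prop:pl}
Let Assumption~\ref{ass:reg} hold. Suppose that $\|\nabla f\|^2\ge2\nu\gap$ on $\R^n$ and that $f+\frac\ell2\|\cdot\|^2$ is convex, where $\ell\ge\nu>0$. Then $f$ has contact type $(5\sqrt{E/\nu},\,18\ell/\nu)$ at every level $E$.
\end{prop}

One may always take $\ell=L$. Hence every smooth PL function lies in one of our classes with $\Lambda=O(\kappa)$, where Theorem~\ref{thm:upper} returns the rate of gradient descent. For analytic objectives even the PL inequality is unnecessary, although the constants are then not explicit.

\begin{prop}[Analytic functions]\label{prop:analytic}
Let $f$ be real analytic and bounded below, and let $U_E$ be compact. Then $f$ has contact type $(\rho,\Lambda)$ at level $E$ for some $\rho,\Lambda$ if and only if every critical point in $U_E$ is a global minimizer.
\end{prop}

Both propositions are proved in Appendix~\ref{app:instances}.

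\subsection{State-dependent damping and fractional programs}

For the Hamiltonian $H=\frac12\|p\|^2+f(x)+\beta(x)s$, it is noted in~\cite{kev} that adding a constant to $f$ alters the motion. The equilibria show why. They satisfy $p=0$, $f+s\beta=0$ and $\nabla f+s\nabla\beta=0$. Where $\beta>0$, these are exactly the critical points of the \emph{ratio} $f/\beta$, and $-s$ is Dinkelbach's parameter~\cite{dinkelbach}. This suggests one change to the method. At each momentum reset, choose $s$ so that $H=0$, and perform the next run on the potential $f+s\beta$.

\begin{theorem}[Fractional programs]\label{thm:ratio}
Let $f>0$ and $\beta$ be $C^1$ on $\R^n$. Suppose that $\beta(x_0)>0$ and that $S=\{f\le\lambda_0\beta\}$ is compact, where $\lambda_0=f(x_0)/\beta(x_0)$. Let $x^\star$ minimize $f/\beta$ on $\{\beta>0\}$, with value $\lambda^\star$. Assume that $(f-\lambda\beta,x)\in\mcC(L,\mu,\Lambda)$ whenever $x\in S$ and $\lambda=f(x)/\beta(x)$. After $J$ runs of length $\lceil2\sqrt{\kappa/\Lambda}\,\rceil$, the current ratio $\lambda_J$ satisfies
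\[
 \Ex\,\lambda_J-\lambda^\star\le\Bigl(\frac{\max_S\beta}{\beta(x^\star)}\Bigr)^2\Bigl(1-\frac1{480\Lambda}\Bigr)^J(\lambda_0-\lambda^\star).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:instances}.
\end{proof}

The hypothesis holds with $\Lambda=1$ and $L=L_f+\lambda_0L_\beta$ if $f$ is $\mu$-strongly convex and $L_f$-smooth and $\beta$ is concave and $L_\beta$-smooth. The ratio adds no loop to the method, and the variation of its denominator enters the query count only through a logarithm.

\section{Discussion}

The Lipschitz constant $\Lambda$ plays three roles. It normalizes a contact form on the energy surfaces, it gives a power of the conformal factor that bounds the objective, and it determines the worst-case cost of first-order optimization. Convexity is one way to make $\Lambda$ small. A regular change of variables destroys convexity while keeping $\Lambda$ bounded, and the accelerated rate persists.

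\paragraph{Limitations.} The optimality statements concern the whole class in high dimension. A subclass can be easier: for example, the bounds of~\cite{hss} depend better on the quasar-convexity parameter than ours do. The method needs its parameters and exact queries, and it treats unconstrained problems. It is not an exact contact splitting. Theorem~\ref{thm:flow} bounds the gap by a power of $H$, whereas the hypothesis in~\cite{kev} asks for a multiple of $H$.

\paragraph{Future directions.} We do not know whether the logarithm in the deterministic bound is necessary, or whether one can adapt to unknown $\mu$ and $\Lambda$ at constant cost. It would also be useful to determine the complexity when $Y$ is only H\"older continuous.

\begin{thebibliography}{99}\small
\bibitem{bravetti} A. Bravetti, M. L. Daza-Torres, H. Flores-Arguedas, M. Betancourt. Bregman dynamics, contact transformations and convex optimization. arXiv:1912.02928.
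\bibitem{cdhs-upper} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{cdhs-lower} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.} 185, 2021.
\bibitem{dinkelbach} W. Dinkelbach. On nonlinear fractional programming. \emph{Management Sci.} 13, 1967.
\bibitem{vdm} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{even} M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. \emph{NeurIPS}, 2021.
\bibitem{fhh} I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem{fs} C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018.
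\bibitem{fy} Z. Feng, H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L{}ojasiewicz inequality. arXiv:2603.21516.
\bibitem{fjv} G. Fran\c{c}a, M. I. Jordan, R. Vidal. On dissipative symplectic integration with applications to gradient-based optimization. arXiv:2004.06840.
\bibitem{fw} Q. Fu, A. Wibisono. Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. Preprint, 2025.
\bibitem{gtd} B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
\bibitem{gw} K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. \emph{ICLR}, 2025.
\bibitem{hanson} M. A. Hanson. On sufficiency of the Kuhn--Tucker conditions. \emph{J. Math. Anal. Appl.} 80, 1981.
\bibitem{hss} O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, 2020.
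\bibitem{kev} G. A. Kevrekidis. When rates are geometric: rate-certificate transfer for contact splittings in optimization. arXiv:2607.23642.
\bibitem{ll} H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{ICML}, 2022.
\bibitem{mz} J. Ma, J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
\bibitem{mj} M. Muehlebach, M. I. Jordan. Optimization with momentum: dynamical, control-theoretic, and symplectic perspectives. arXiv:2002.12493.
\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27, 1983.
\bibitem{orvieto} A. Orvieto. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227.
\bibitem{polyak} B. T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.} 3, 1963.
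\bibitem{radzik} T. Radzik. Newton's method for fractional combinatorial optimization. \emph{FOCS}, 1992.
\bibitem{ww} J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. \emph{ICLR}, 2023.
\bibitem{weinstein} A. Weinstein. On the hypotheses of Rabinowitz' periodic orbit theorems. \emph{J. Differential Equations} 33, 1979.
\bibitem{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{yafaev} D. R. Yafaev. A generalized virial theorem and the balance of kinetic and potential energies in the semiclassical limit. arXiv:1009.1387.
\bibitem{yfl} P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak--\L{}ojasiewicz functions. \emph{COLT}, 2023.
\end{thebibliography}

\appendix

\section{Accelerated Transfer: Deferred Proofs}\label{app:upper}

In the setting of Proposition~\ref{prop:run}, put
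\[
 D=\frac1{64}\min\Bigl\{\frac F\Lambda,\ \frac{N^2F^2}{L\rho^2}\Bigr\}.
\]

\begin{lemma}[A run cannot stagnate]\label{lem:stagnate}
If $\theta_k\ge0$ and $\sum_{k<N}\theta_k\le5N$, then some $k\le N$ has $\gap(x_k)<F-D$ or $\mcE_k>F+D$.
\end{lemma}

\begin{proof}
Suppose not. Then $\|p_k\|\le2\sqrt D$ for all $k\le N$, so $h\|g_k\|=\|p_k-p_{k+1}\|\le4\sqrt D$. By~\eqref{eq:descent},
\[
 F-D\le\gap(y_k)\le F+25D\le2F .
\]
Also $\|y_k-y_{k-1}\|\le\theta_kh\|p_k\|+h^2\|g_{k-1}\|\le h\sqrt D\,(2\theta_k+4)$. Dividing~\eqref{eq:virial} by $hN$ now gives
\[
 F\le D+28\Lambda D+\frac{2\rho\sqrt{LD}}N\le\frac{29}{64}F+\frac14F<F,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
Let $\tau$ be the first index at which one of the alternatives of Lemma~\ref{lem:stagnate} occurs. Markov's inequality and the lemma give $\Prob(\tau\le N)\ge4/5$. Split the event $\{\tau\le N\}$ into $A_1$, where $\gap(x_\tau)<F-D$, and its complement $A_2$. Let $G=F-\gap(x^+)\ge0$. Then $\Ex G\ge D\,\Prob(A_1)$.

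The variable $\mcE_{\min(\tau,N)}-F$ is always at least $-G$, and it exceeds $D$ on $A_2$. By optional stopping its mean is nonpositive. Hence $\Ex G\ge D\,\Prob(A_2)$. Adding the two bounds gives $\Ex G\ge2D/5$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) The gap $F$ at the start of each run is at most the initial gap, so Assumption~\ref{ass:type} applies with $\rho^2=4F/\mu$. For the stated $N$, the minimum in Proposition~\ref{prop:run} equals $F/\Lambda$. Iterate the conditional expectations.

(ii) Put $X=L\rho^2/(\Lambda\eps)\ge1$ and $a=1/(160\Lambda)$. By~\eqref{eq:type}, $\|\nabla f\|\ge\gap/\rho$. A gradient step of size $1/L$, which is a run of length one, therefore raises $1/\gap$ by at least $1/(2L\rho^2)$. After $\lceil2\Lambda\rceil$ such steps the gap is at most $X\eps$.

Next perform $J=\lceil a^{-1}\log X\rceil$ runs, of lengths $N_j=\lceil\sqrt X\,e^{-a(J-j)/4}\rceil$ for $j=1,\dots,J$. The minimum in Proposition~\ref{prop:run} is at least $F/\Lambda-L\rho^2/(\Lambda^2N^2)$, because it equals $F/\Lambda$ whenever this expression is positive. The successive gaps thus satisfy
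\[
 \Ex F_j\le e^{-a}\,\Ex F_{j-1}+a\eps\,e^{a(J-j)/2}.
\]
It follows that $\Ex F_J\le\eps+a\eps\sum_{i\ge0}e^{-ai/2}\le4\eps$. The cost is $O(\Lambda+J+\sqrt X/a)=O(\Lambda\sqrt X)$. Replace $\eps$ by $\eps/4$.

(iii) Since $f^\star$ is known, so is $D=F/(64\Lambda)$. Put $\delta=D/(2N)$, and end the run as soon as an evaluated point has gap below $F-D$. Choose $\theta_k$ as follows. By successive trials, find the least integer $j_k\ge0$ with $\phi_k(j_k+1)>\phi_k(j_k)-\delta$. The function
\[
 \psi(t)=\phi_k(j_k+t)-\phi_k(j_k)+\delta t
\]
has $\psi(0)=0<\psi(1)$. Bisect $[0,1]$ a total of $\lceil\log_2(8N)\rceil$ times, keeping $\psi\le0$ at the left endpoint $l$ and $\psi>0$ at the right endpoint. Set $\theta_k=j_k+l$.

Suppose that the run has not ended and $\mcE_k\le F+D$. Then $\|p_k\|^2\le4D=8N\delta$, and $\psi'$ is $\|p_k\|^2$-Lipschitz. Since $\psi'>0$ somewhere in the final interval, $\psi'(l)\ge-\delta$. Hence $\phi_k'(\theta_k)\ge-2\delta$ and $\phi_k(\theta_k)\le-j_k\delta$, and~\eqref{eq:energy} gives
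\[
 \mcE_{k+1}\le\mcE_k+(2-j_k)\delta .
\]
By induction, $\mcE_k\le F+2k\delta\le F+D$ throughout the run. Each trial that lowers $\phi_k$ by at least $\delta$ lowers the current energy by the same amount. More than $4N$ such trials in total would therefore end the run. If all $N$ steps were completed without ending it, we would have $\sum\theta_k\le5N$, contrary to Lemma~\ref{lem:stagnate}. So the run lowers the gap by at least $F/(64\Lambda)$ within $O(N\log(8N))$ queries.
\end{proof}

\section{Verified Instances: Derivations}\label{app:instances}

\begin{proof}[Proof of Proposition~\ref{prop:pl}]
Let $\hat x$ minimize $z\mapsto f(z)+\ell\|z-x\|^2$. Put $d=x-\hat x$ and $G=f(x)-f(\hat x)$. Then $\nabla f(\hat x)=2\ell d$ and $G\ge\ell\|d\|^2$. The map $x\mapsto\hat x$ inverts the $\frac12$-strongly monotone map $I+\nabla f/(2\ell)$, so $d$ is $3$-Lipschitz in $x$. Weak convexity and the PL inequality at $\hat x$ give
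\[
 d\cdot\nabla f(x)\ge G-\tfrac\ell2\|d\|^2\ge\tfrac12G,\qquad \gap(\hat x)\le\frac{2\ell^2\|d\|^2}\nu\le\frac{2\ell}\nu\,G .
\]
Thus $\gap(x)\le3\ell G/\nu\le(6\ell/\nu)\,d\cdot\nabla f(x)$.

Let $Y$ be the projection of $6\ell d/\nu$ onto the ball of radius $\rho=5\sqrt{E/\nu}$. It is $18\ell/\nu$-Lipschitz. It remains to check the first inequality of~\eqref{eq:type} at points $x\in U_E$ where $Y=\rho d/\|d\|$. There $\|d\|\le\sqrt{G/\ell}\le\sqrt{E/\nu}$, and
\[
 \gap(\hat x)\le\sqrt{E\,\gap(\hat x)}\le\sqrt{2E/\nu}\;\ell\|d\|\le\sqrt{2E/\nu}\;G/\|d\| .
\]
Therefore
\[
 \gap(x)=G+\gap(\hat x)\le(1+\sqrt2)\sqrt{E/\nu}\,\frac G{\|d\|}\le\frac{\rho G}{2\|d\|}\le Y\cdot\nabla f(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
Necessity is immediate from~\eqref{eq:type}. For sufficiency we use two published results.

The first is the finiteness principle~\cite[Theorem 1.1]{fs}. Attach a nonempty compact convex subset of $\R^n$ to each point of a metric space. If every set of at most $2^n$ points admits an $M$-Lipschitz selection, then the whole space admits a $C(n)M$-Lipschitz selection.

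The second is curve selection combined with Puiseux expansion~\cite{vdm}. If a globally subanalytic function on a bounded set is unbounded above, then it tends to $+\infty$ along some curve in the set, parametrized by $t\downarrow0$, that extends analytically to $t=0$.

Let $S=\{0<\gap\le E\}$. For a tuple $(x_i)$ of $2^n$ points of $S$, let $M$ be the least number for which there are vectors $v_i$ with
\[
 v_i\cdot\nabla f(x_i)\ge\gap(x_i),\qquad\|v_i\|\le M,\qquad\|v_i-v_j\|\le M\|x_i-x_j\| .
\]
This number is finite, since one can use the field $W=\gap\,\nabla f/\|\nabla f\|^2$. As a function of the tuple it is globally subanalytic. Suppose that it is unbounded, and take a curve $(x_i(t))$ as above.

If $\gap(x_i(0))=0$, set $v_i=2t\,x_i'(t)$. The analytic function $\gap(x_i(t))$ vanishes at $0$ and is positive for $t>0$. Hence $v_i\cdot\nabla f=2t\frac d{dt}\gap(x_i(t))\ge\gap(x_i(t))$ for small $t$. Every analytic curve $w$ satisfies $t\|w'(t)\|\le C\|w(t)\|$ for small $t>0$, so these vectors have bounded difference quotients. If $\gap(x_i(0))>0$, set $v_i=W(x_i(t))$, and note that $W$ is smooth near $x_i(0)$. All the $v_i$ stay bounded, and points with different limits stay a positive distance apart. So $M$ is bounded along the curve, a contradiction.

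Let $\rho$ bound $M$. Apply the finiteness principle on $S$ to the sets $\{v:\|v\|\le\rho,\ v\cdot\nabla f(x)\ge\gap(x)\}$. Extend the selection to a Lipschitz field on $U_E$ and project it onto the ball of radius $\rho$. At the added points, $\gap$ and $\nabla f$ both vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $v(\lambda)=\max_S(\lambda\beta-f)$. This function is convex, and for $\lambda\ge\lambda^\star$,
\[
 \beta(x^\star)(\lambda-\lambda^\star)\le v(\lambda)\le(\max\nolimits_S\beta)(\lambda-\lambda^\star).
\]
If $\lambda^\star\le\lambda\le\lambda_0$, every point with $f\le\lambda\beta$ lies in $S$. So the outputs of the runs remain in $S$, and $v(\lambda)$ is the gap of $f-\lambda\beta$ at a point of ratio $\lambda$. We use the following variant of Radzik's potential~\cite{radzik}:
\[
 \Psi(\lambda)=\inf_{\delta>0}\frac{v(\lambda+\delta)^2}\delta,\qquad 4\beta(x^\star)^2(\lambda-\lambda^\star)\le\Psi(\lambda)\le4(\max\nolimits_S\beta)^2(\lambda-\lambda^\star).
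\]

For $\lambda>\lambda^\star$ the infimum is attained at some $\delta$. Minimality bounds the left derivative of $v$ at $\lambda+\delta$ by $v(\lambda+\delta)/(2\delta)$. Convexity then gives $v(\lambda)\ge v(\lambda+\delta)/2$.

Write the outcome of a run as $(f-\lambda\beta)(x^+)=-\eta v(\lambda)$. Here $0\le\eta\le1$, and $\Ex\eta\ge1/(160\Lambda)$ by Theorem~\ref{thm:upper}(i). Since $v(\lambda+\delta)\ge\delta\beta(x^+)$, the new ratio satisfies
\[
 \lambda-\lambda^+=\frac{\eta v(\lambda)}{\beta(x^+)}\ge\frac{\eta\delta}2 .
\]
Using $\delta+\lambda-\lambda^+$ in the definition of $\Psi(\lambda^+)$ gives $\Psi(\lambda^+)\le\Psi(\lambda)/(1+\eta/2)\le(1-\eta/3)\Psi(\lambda)$. Take expectations and iterate.
\end{proof}

\section{The Lower Bound}\label{app:lower}

\paragraph{The chain.} Fix integers $m\ge1$ and $r\ge2$ and a query budget $N$. Put $T=N+rm$, $q=1-1/(rm)$ and $w_i=q^i$. For $z\in\R^T$ define
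\[
 u_i=z_i/\sqrt{w_i},\qquad e_0=0,\qquad e_i=1-u_i,\qquad d_i=e_i-e_{i-1}.
\]
Let $V(0)=0$ and $V'(e)=\min\{e,|1-e|\}$. With $k_1=1/m$ and $k_i=1$ for $i\ge2$, set
\[
 \Phi(z)=\sum_{i=1}^Tw_i\Bigl[\frac{k_i}2d_i^2+\frac{V(e_i)}{m^2}\Bigr].
\]
The derivative $V'$ is $1$-Lipschitz, $V(1)=\frac14$, and $V\ge\frac18$ on $[\frac12,\infty)$. Moreover,
\begin{equation}\label{eq:V}
 0\le V(e)\le\tfrac12e^2,\qquad eV'(e)\ge0,\qquad e^2\le2eV'(e)+4\cdot\mathbf 1_{e>1/2}.
\end{equation}
The function $\Phi$ is coercive with minimum $0$. Since $\sqrt{w_i}\,d_i=\sqrt q\,z_{i-1}-z_i$ for $i\ge2$, it is $5$-smooth, and $\Phi+\|z\|^2/(2m^2)$ is convex. Using $q^{rm}\ge\frac14$, we also have
\begin{equation}\label{eq:tail}
 F_0:=\Phi(0)\le\frac rm,\qquad \Phi(z)\ge\frac r{32m}\,4^{-N/(rm)}\quad\text{if }|u_i|\le\tfrac12\text{ for all }i>N .
\end{equation}

\begin{lemma}[PL inequality for the chain]\label{lem:chain}
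$\Phi\le2\cdot10^6\,rm^2\,\|\nabla\Phi\|^2$ on $\R^T$.
\end{lemma}

\begin{proof}
Let $j$ be the first index with $e_j>\frac12$. If there is none, put $j=\infty$ and $w_j=0$. For $0<\vartheta\le1$ let $\zeta_i=\vartheta^{\max(i-j,0)}$, and define
\[
 A=\sum_iw_i\zeta_i\Bigl[k_id_i^2+\frac{e_iV'(e_i)}{m^2}\Bigr],\qquad B=\sum_iw_i\zeta_ie_i^2 .
\]
Differentiate $\Phi$ in the direction $\dot e_i=\zeta_ie_i$, whose Euclidean norm in $z$ is at most $\sqrt B$. The derivative equals $A-(1-\vartheta)\sum_{i>j}w_i\zeta_{i-1}d_ie_{i-1}$. Cauchy--Schwarz and~\eqref{eq:V} therefore give
\begin{equation}\label{eq:AB}
 A\le\Bigl(\|\nabla\Phi\|+\frac{1-\vartheta}{\sqrt\vartheta}\sqrt A\Bigr)\sqrt B,\qquad B\le2m^2A+\frac{4w_j}{1-q\vartheta}.
\end{equation}

First take $\vartheta=1$. Then
\[
 A\le m^2\|\nabla\Phi\|^2+\frac B{4m^2}\le m^2\|\nabla\Phi\|^2+\frac A2+\frac{rw_j}m .
\]
Since $\Phi\le A/2+B/(2m^2)\le\frac32A+2rw_j/m$, we obtain
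\begin{equation}\label{eq:bulk}
 \Phi\le3m^2\|\nabla\Phi\|^2+5rw_j/m .
\end{equation}
This proves the lemma if $j=\infty$.

Otherwise take $\vartheta=1-1/(300m)$. Telescope the squares of the sequence $e_0,\dots,e_{j-1},\frac12$, whose increments are at most $|d_i|$ in absolute value. Since $V'(e_i)=e_i$ for $i<j$, and $w_i\zeta_i\ge w_j$ for $i\le j$,
\[
 \frac14\le d_1^2+\sum_{i=2}^j\Bigl[(1+m)d_i^2+\frac{e_{i-1}^2}m\Bigr]\le\frac{2mA}{w_j}.
\]
So $w_j\le8mA$, and the second part of~\eqref{eq:AB} gives $B\le10^4m^2A$. As $(1-\vartheta)/\sqrt\vartheta\le1/(200m)$, the first part gives $A\le100m\|\nabla\Phi\|\sqrt A+A/2$. Hence
\[
 w_j/m\le8A\le3.2\cdot10^5\,m^2\|\nabla\Phi\|^2 .
\]
Insert this into~\eqref{eq:bulk}.
\end{proof}

\paragraph{Embedding.} For an $n\times T$ matrix $Q$ with orthonormal columns, put $z=Q^\top x$ and
\[
 f_0(x)=\Phi(z)+\frac{\|x\|^2-\|z\|^2}{2m^2}.
\]
By Lemma~\ref{lem:chain}, Proposition~\ref{prop:pl} applies to $f_0$ with $\ell=m^{-2}$ and $\nu=(4\cdot10^6\,rm^2)^{-1}$. For a suitable function $P_1$ we can write
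\begin{equation}\label{eq:terms}
 f_0(x)=\frac{\|x\|^2}{2m^2}+P_1(u_1)+\sum_{i=2}^Tw_iP(u_{i-1},u_i),
\end{equation}
where $P(a,b)=\frac12(a-b)^2+m^{-2}\bigl(V(1-b)-\frac14-\frac12b^2\bigr)$. The function $P$ is $4$-smooth and vanishes at the origin together with its gradient.

\paragraph{Hiding the unsolved coordinates.} Fix a smooth $\chi:\R^2\to[0,1]$ that equals $0$ on $[-2,2]^2$ and $1$ outside $[-3,3]^2$. For $0<\delta\le\frac16$, define $f_\delta$ by replacing $P$ with $\chi(\cdot/\delta)P$ in~\eqref{eq:terms}. On the modified square, $P=O(\delta^2)$ and $\nabla P=O(\delta)$. Each coordinate enters at most two terms, so $f_\delta$ is $C$-smooth for an absolute constant $C$. Also $f_\delta(0)=F_0$.

As $\delta\to0$, the difference $f_\delta-f_0$ and its gradient tend to zero uniformly. Both vanish unless some $|u_i|\le3\delta$, and in that case $f_0\ge w_T/(8m^2)$. We can therefore fix $\delta$, independently of $n$ and $Q$, with the following two properties.
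\begin{itemize}
\item We have $\frac12f_0\le f_\delta\le\frac32f_0$ everywhere.
\item For each $E\le2F_0$, the field $Y$ that Proposition~\ref{prop:pl} provides for $f_0$ at level $2E$ satisfies $2Y\cdot\nabla f_\delta\ge\frac32f_0\ge f_\delta$. This uses the uniform bound $\|Y\|\le10\sqrt{F_0/\nu}$.
\end{itemize}
Hence $f_\delta$ has minimum $0$ and contact type $(10\sqrt{2E/\nu},\,36\ell/\nu)$ at every level $E\le2F_0$.

\paragraph{Capping.} Put $f=\Gamma\circ f_\delta$, where $\Gamma(0)=0$ and $\Gamma'(t)=\min\{1,\max\{4-t/F_0,0\}\}$. Nothing changes up to the level $3F_0$. Since $\|\nabla f_\delta\|^2\le2Cf_\delta$, the function $f$ is $9C$-smooth. By coercivity it is constant outside a ball whose radius $R$ does not depend on $n$ or $Q$. After multiplication by $L/(9C)$, the pair $(f,0)$ belongs to
\[
 \mcC\Bigl(L,\ \frac L{C_1rm^2},\ C_1r\Bigr)
\]
for an absolute constant $C_1$. This rescaling does not affect relative errors, so we ignore it below.

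\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Put $\Lambda_0=2C_1$, $r=\lfloor\Lambda/C_1\rfloor$ and $m=\lfloor\sqrt{\kappa/\Lambda}\rfloor$. The instance then lies in $\mcC(L,\mu,\Lambda)$, and $rm\ge\sqrt{\kappa\Lambda}/(4C_1)$.

Draw $Q$ uniformly at random. Run the algorithm against the following substitute oracle, and call its queries $x^1,\dots,x^N$ and its output $x^{N+1}$. If $\|x^k\|>R$, return the constant value of $f$ and the zero gradient. Otherwise answer with the function obtained from $f$ by deleting the terms $i>k$ from the sum that defines $f_\delta$. The $k$th answer involves only the first $k$ columns of $Q$. So $x^k$ is determined by the first $k-1$ columns and the random seed.

Given these, each column $Q_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Chebyshev's inequality gives
\[
 \Prob\bigl(\|x^k\|\le R,\ |Q_i\cdot x^k|>\delta\sqrt{w_i}\bigr)\le\frac{R^2}{(n-T)\,\delta^2w_T}.
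\]
For large $n$, with probability at least $\frac12$, none of these events occurs for any $k\le N+1$ and $k\le i\le T$. In that case the deleted terms vanish near every query in the ball. The substitute answers are then the true ones, and the true oracle produces the same output.

That output either lies outside the ball or has $|u_i|\le\delta$ for all $i>N$. By~\eqref{eq:tail} and $f_\delta\ge f_0/2$, its gap is at least $F_0\,4^{-N/(rm)}/64$. Averaging over $Q$, some fixed $Q$ has expected gap at least $F_0\,4^{-N/(rm)}/128$. Relative error $\eps\le1/256$ therefore requires
\[
 N\ge rm\log_4\frac1{128\eps}\ge\frac{rm}8\log_4\frac1\eps .
\]

(ii) Apply (i) with $\mu=1024\eps/\rho^2$ and relative error $1/256$. The dilation $f\mapsto t^2f(\cdot/t)$ preserves $\mcC(L,\mu,\Lambda)$, so we may arrange $\gap(x_0)=256\eps$. The instance then has contact type $(\rho,\Lambda)$ at level $2\gap(x_0)$, and $\kappa=L\rho^2/(1024\eps)$.
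\end{proof}

\end{document}
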